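# A sharp phase transition in sampling from random Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the exact threshold for logarithmic mixing of the alternating Gibbs sampler on a Restricted Boltzmann Machine with Gaussian weights and zero biases. Suppose there are $n$ visible and $n'$ hidden $\pm1$ units, with $n/n'$ tending to a positive constant, and the weights have variance $\beta^2/\sqrt{nn'}$. For every $\beta<1$, the worst-case mixing time is $\Theta(\log n)$ and the spectral gap is bounded below. For every $\beta\ge1$, the mixing time is at least $n^{1/3-o(1)}$. The theorem extends to deep Boltzmann machines of any fixed depth. The main new tool is a transport inequality that excludes spurious solutions of the mean-field equations, although the variance profile is indefinite.

## 1 Introduction

Training a Restricted Boltzmann Machine (RBM) requires samples from the current model. They are usually produced by redrawing the two layers in turn, so the mixing time of this Gibbs sampler governs the quality of the training gradients [1].

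Kwon, Qin, Wang and Wei [2] proved a phase transition in the mixing time when all weights equal $c/n$. In that model the chain projects to one dimension, and the transition occurs where a scalar fixed point loses stability. The weight matrices met in practice have both signs and full rank. Their basic model, which is also the usual initialization, has independent Gaussian entries. The RBM is then a bipartite spin glass and has no such projection.

We determine the threshold for this model and for its deep analogues. The stability of a fixed point is again decisive, but the fixed point now has one coordinate per unit and solves the Thouless–Anderson–Palmer (TAP) equations. The proof has three main ingredients.

- We bound the expected volume of approximate TAP solutions. A transport inequality (Lemma 11) gives the exponent the correct sign for all $\beta<1$, without any convexity of the variance profile.
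- We show that every nearly stationary distribution has its mean near the TAP solution. This excludes metastable states and handles arbitrary starting points.
- We use an observation process that reaches a product measure in finite time. The TAP equations are exact there, and Gronwall's inequality carries their accuracy back to the original model.

### 1.1 Layered machines and their Gibbs sampler

Partition $N$ units into layers $I_1,\dots,I_L$, and assign each layer to one of two *sides*. Let $J$ be a symmetric matrix with $J_{ij}=0$ whenever $i$ and $j$ are on the same side. The machine is the distribution
$$\mu(x)\propto\exp(x^\top Jx/2),\qquad x\in\{\pm1\}^N .$$
An RBM has $L=2$. In a deep Boltzmann machine, the odd layers form one side and the even layers form the other. An affine change of variables gives $\{0,1\}$ units with centered biases.

Given one side, the units on the other side are independent with means $\tanh((Jx)_i)$. One step of the Gibbs sampler redraws the first side and then the second. We write $K$ for its kernel and
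$$\tau(K)=\min\{t:\max_x\|K^t(x,\cdot)-\mu\|_{\rm TV}\le1/4\}.$$

### 1.2 The random model and earlier work

Let the entries $J_{ij}$, $i<j$, be independent centered Gaussians with variances
$$S_{ij}=\Sigma_{lk}/N\qquad(i\in I_l,\ j\in I_k).$$
Here $\Sigma$ is symmetric and nonnegative, and vanishes for layers on the same side. We assume that $L$ is fixed, that $|I_l|/N\to\alpha_l>0$, and that $\Sigma$ converges to a matrix with no zero row. Define
$$\beta_N=\|S\|^{1/2},\qquad \beta=\lim_N\beta_N .$$
An RBM with weight variance $\beta^2/\sqrt{nn'}$ has $\beta_N=\beta$. The region $\beta<1$ is familiar from the equilibrium theory of these models [3].

For such an RBM, $\|J\|\approx\beta(a+1/a)$, where $a=(n/n')^{1/4}$. Tosh's condition [4] requires $\beta=O(N^{-1/2})$, and the results of Feng, Guo and Yang [5] require positive weights. The spectral condition of [6, 7] requires $\|J\|<1/2$. The recent criteria of Wang [8] and of Guo, Spielman and Zhang [9] reach $\|J\|<1$. This gives $\beta<1/2$ for equal layers, and a range that shrinks to zero as the layers become unequal. The spectral gaps in [7–9] are for single-site updates, and transfer to $K$ by [10].

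The closest work concerns the Sherrington–Kirkpatrick (SK) model, which has a single fully connected layer. Preprints by OpenAI [11] prove cutoff of its single-site dynamics for all $\beta<1$ and determine the critical mixing exponent. Du, Huang, Mohanty and Rajaraman [12] sample it up to criticality.

Our general plan comes from the SK literature. Stochastic localization [13, 14] was combined with planting and the TAP equations in [15]. Gaussian comparison was used for TAP stability in [16], and the TAP free energy was tracked along the localization in [17]. First-moment counts of TAP solutions appear in [18, 19], and the iteration in Appendix B is Bolthausen's [20]. We understand that exponentially likely TAP stability, and an iteration started from a sample, also underlie the approach of [11]. We claim no priority for these ideas. The SK theorems do not cover layered machines, for which $\Sigma$ is always indefinite.

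### 1.3 Main results

**Theorem 1.** *In the setting of Section 1.2, each of the following holds with probability tending to one over $J$.*

1. *If $\beta<1$, there are constants $c,C>0$ such that*
$$\max_x\|K^t(x,\cdot)-\mu\|_{\rm TV}\le C\sqrt N\,e^{-ct}\quad\text{for all }t\ge0, \tag{1}$$
*and $c\log N\le\tau(K)\le C\log N$.*
2. *If $\beta_N\ge1$ for all $N$, then $\tau(K)\ge N^\gamma$ for any fixed $\gamma<1/3$.*

By (1), the spectral gap is at least $1-e^{-c}$ when $\beta<1$.

Section 2 states three estimates, which are proved in the appendices. Section 3 deduces (1) from them, and Section 4 proves part 2. The logarithmic lower bound is in Appendix B.2.

## 2 General Strategy of the Proof

Products and functions of vectors are taken entrywise. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\bar x(\nu)$ for the mean of $\nu$. Constants $c,C$ do not depend on $N$, which is taken to be large.

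A statement holds *for typical $J$* if it holds on a set $\mathcal J_N$ with $P(J\in\mathcal J_N)\to1$. Fix $C_0$ with $P(\|J\|>C_0)\le e^{-N}$. Typical matrices are always required to satisfy $\|J\|\le C_0$.

Except in Section 4, we assume $\beta<1$. We often use that $Sf$ is constant on each layer, and that
$$0\le f\le Sf\quad\Longrightarrow\quad f=0. \tag{2}$$

### 2.1 A fixed point equation

For $\theta\in[0,1]$ and $Y\in\mathbb R^N$, let $\mu_{\theta,Y}(x)\propto\exp(\theta x^\top Jx/2+\langle Y,x\rangle)$. For $y\in\mathbb R^N$, put
$$m=\tanh y,\quad v=1-m^2,\quad b=Sv,\quad D={\rm diag}(v),\quad\Lambda={\rm diag}(m)\,S\,{\rm diag}(m).$$
The TAP equation is $F_\theta(y)=Y$, where
$$F_\theta(y)=y-\theta Jm+\theta^2bm .$$
Its Jacobian is $A=I+QD$, with $Q=\theta^2{\rm diag}(b)-\theta J-2\theta^2\Lambda$. Define
$$H_\theta(y)=I+D^{1/2}QD^{1/2},\qquad\hat G=D^{1/2}H_\theta(y)^{-1}D^{1/2}.$$
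Then $\det A=\det H_\theta$, $A^{-1}=I-Q\hat G$ and $\hat G=DA^{-1}$.

Call $(\theta,Y)$ **$\varepsilon$-good** if $H_\theta(y)\succeq\varepsilon I$ whenever $|F_\theta(y)-Y|<\varepsilon\sqrt N$. This is a closed condition.

**Lemma 2.** *If $(\theta,Y)$ is $\varepsilon$-good and $|Y'-Y|<\varepsilon\sqrt N$, then $F_\theta(y)=Y'$ has exactly one solution. The map $M(\theta,Y')=\tanh y$ is smooth, and $\nabla_{Y'}M=\hat G$ has norm at most $1/\varepsilon$.*

*Proof.* Since $F_\theta$ differs from the identity by a bounded map, it is proper and has degree one. Every preimage of $Y'$ has positive Jacobian determinant, so there is exactly one. The rest follows from the implicit function theorem. ∎

### 2.2 An observation process

Let $T$ be a large constant. On $[0,T]$ set $\Xi_t=I$ and $\theta_t=1$. On $(T,T+1]$ set $\Xi_t=(C_0+1)I+J$ and $\theta_t=T+1-t$. Given $x\sim\nu$ and an independent Brownian motion $B$, let
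$$dY_t=\Xi_tx\,dt+\Xi_t^{1/2}dB_t,\qquad Y_0=0 .$$
Write $P_\nu$ for the joint law and $\nu_t$ for the posterior of $x$ at time $t$. By Bayes' formula, $\mu_t=\mu_{\theta_t,Y_t}$. The second phase removes the interaction, as in [6, 7], so $\mu_{T+1}$ is a product measure.

By Girsanov's theorem and the chain rule, the relative entropy between the laws of the observed path under $P_\nu$ and $P_\mu$, up to a stopping time $t_*$, is
$${\rm KL}(\nu\|\mu)-E_\nu{\rm KL}(\nu_{t_*}\|\mu_{t_*})=\frac12E_\nu\int_0^{t_*}\big|\Xi_t^{1/2}(\bar x(\nu_t)-\bar x(\mu_t))\big|^2dt. \tag{3}$$

Let $x^{(1)},x^{(2)}$ be the two sides. We measure the failure of stationarity by
$$\mathcal D(\nu\|\mu)=\sum_{j=1}^2E_\nu\,{\rm KL}\big(\nu(\cdot\mid x^{(j)})\,\|\,\mu(\cdot\mid x^{(j)})\big).$$
Each summand is the decrease in relative entropy when one side is redrawn. We have
$$E_\nu\mathcal D(\nu_t\|\mu_t)\le\mathcal D(\nu\|\mu),\qquad E_\nu{\rm KL}(\nu_{T+1}\|\mu_{T+1})\le\mathcal D(\nu\|\mu). \tag{4}$$
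The first inequality is the chain rule, since both laws use the same channel. The second follows because ${\rm KL}\le\mathcal D$ for a product reference measure.

### 2.3 Three estimates

**Proposition 3.** *There are $T,\varepsilon,c_1>0$ such that, for typical $J$,*
$$P_\mu\big((\theta_t,Y_t)\text{ is $\varepsilon$-good for all }t\le T+1\big)\ge1-e^{-c_1N}.$$

**Proposition 4.** *Let $\rho_1={\rm Tr}\,\hat G-\sum_iv_i$ and $\rho_2={\rm Tr}(J\hat G)-\theta\langle v,Sv\rangle$. For each $\varepsilon>0$ there is $C$ such that, for typical $J$,*
$$|\nabla_y\rho_1|+|\nabla_y\rho_2|\le C\quad\text{whenever }H_\theta(y)\succeq\varepsilon I .$$

**Proposition 5.** *The typical sets can be chosen so that the following holds along every sequence or subsequence $J\in\mathcal J_N$. Fix $\theta\in(0,1]$ and $\varepsilon>0$. If $(\theta,Y)$ is $\varepsilon$-good, $|Y|=O(\sqrt N)$ and $\mathcal D(\nu\|\mu_{\theta,Y})=o(N)$, then $|\bar x(\nu)-M(\theta,Y)|=o(\sqrt N)$.*

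## 3 Fast Mixing when $\beta<1$

Take $T,\varepsilon,c_1$ from Proposition 3. Start the observation process at $(t,Y)$ with $x\sim\mu_{\theta_t,Y}$, and let $p(t,Y)$ be the probability that it is ever outside the $\varepsilon$-good set.

**Lemma 6.** *For typical $J$, if $p(t,Y)\le e^{-c_1N/2}$, then every $\nu$ satisfies*
$$|\bar x(\nu)-\bar x(\mu_{\theta_t,Y})|^2\le C\,{\rm KL}(\nu\|\mu_{\theta_t,Y}).$$

*Proof.* Let $|u|\le c\sqrt N$ with $c$ small. Since $\mu_{\theta_t,Y+u}\le e^{2\sqrt N|u|}\mu_{\theta_t,Y}$, the process started at $(t,Y+u)$ stays $\varepsilon/2$-good with probability at least $1-e^{-c_1N/4}$. Let $t_*$ be its exit time from that set, with $t_*=\infty$ if it never exits.

On the good set, let $V(s,Y')$ be the value at $m=M(\theta_s,Y')$ of
$$\tfrac12\theta_sm^\top Jm+\langle Y',m\rangle+\sum_i{\rm ent}(m_i)+\tfrac14\theta_s^2\langle v,Sv\rangle,$$
where ${\rm ent}(m_i)$ is the entropy of a sign with mean $m_i$. The TAP equation says that $M$ is a critical point of this expression. Hence $\nabla V=M$, and
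$$\partial_sV+\tfrac12{\rm Tr}(\Xi_s\hat G)+\tfrac12M^\top\Xi_sM-\tfrac12{\rm Tr}\,\Xi_s=\rho .$$
Here $2\rho=\rho_1$ in the first phase, and $2\rho=(C_0+1)\rho_1+\rho_2$ in the second.

Differentiate this identity in $Y'$. In its own filtration, $Y_s$ has drift $\Xi_s\bar x(\mu_s)$. So Itô's formula shows that $M(\theta_s,Y_s)$ has drift
$$\hat G\,\Xi_se_s+\nabla_Y\rho,\qquad\text{where } e_s=\bar x(\mu_s)-M(\theta_s,Y_s).$$
By Lemma 2 and Proposition 4, this drift has norm at most $C|e_s|+C$. The process $\bar x(\mu_s)$ is a martingale, $|e_s|\le2\sqrt N$, and $e_{T+1}=0$. Thus $f(s)=E[|e_s|;\,s<t_*]$ satisfies
$$f(s)\le2\sqrt Ne^{-c_1N/4}+C+C\int_s^{T+1}f .$$
Gronwall's inequality gives $|\bar x(\mu_{\theta_t,Y+u})-M(\theta_t,Y+u)|\le C$.

Let $\psi(u)$ be the centered log-Laplace transform of $\mu_{\theta_t,Y}$. Since $M$ is Lipschitz, we have shown that $|\nabla\psi(u)|\le C(1+|u|)$ for $|u|\le c\sqrt N$. Therefore $\psi(u)\le C|u|^2$ for $1\le|u|\le c\sqrt N$. The same bound holds for $|u|\le1$ by Taylor expansion, because exponential moments in unit directions are bounded. It holds for $|u|\ge c\sqrt N$ because $\psi(u)\le2\sqrt N|u|$. The variational formula for relative entropy completes the proof. ∎

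**Proposition 7.** *There are $\delta_0,C>0$ such that, for typical $J$:*

(a) *If $\nu\le e^{\delta_0N}\mu$, then ${\rm KL}(\nu\|\mu)\le C\,\mathcal D(\nu\|\mu)+e^{-\delta_0N}$.*

(b) *For each $\delta>0$ there is $\gamma>0$ such that $\mathcal D(\nu\|\mu)\le\gamma N$ implies ${\rm KL}(\nu\|\mu)\le\delta N$.*

*Proof.* (a) Let $\delta_0=c_1/5$ and $h(t)=E_\nu{\rm KL}(\nu_t\|\mu_t)$. Proposition 3 gives $E_\mu p(t,Y_t)\le e^{-c_1N}$. Hence the hypothesis of Lemma 6 fails at time $t$ with $P_\nu$-probability at most $e^{-0.3c_1N}$. By (3),
$$-h'\le Ch+CNe^{-0.3c_1N}.$$
Integrate over $[0,T+1]$ and apply (4).

(b) Suppose not. Then there is a sequence of typical $J$ and laws $\nu$ with $\mathcal D(\nu\|\mu)=o(N)$ and ${\rm KL}(\nu\|\mu)>\delta N$. Let $t_*$ be the exit time from the $\varepsilon$-good set.

Fix $t<T+1$. By (4), $\mathcal D(\nu_t\|\mu_t)=o(N)$ in $P_\nu$-probability. Applying Proposition 5 to both $\nu_t$ and $\mu_t$ gives
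$$E_\nu\big[|\bar x(\nu_t)-\bar x(\mu_t)|^2;\ t<t_*\big]=o(N).$$
By (3) and dominated convergence, the laws of the stopped paths have relative entropy $o(N)$. Since $P_\mu(t_*<\infty)\le e^{-c_1N}$, data processing gives $P_\nu(t_*<\infty)\to0$. The right side of (3) is therefore $o(N)$ even without stopping. Now (4) gives ${\rm KL}(\nu\|\mu)=o(N)$, a contradiction. ∎

*Proof of (1).* After a step of $K$, one summand of $\mathcal D$ vanishes. So the next step lowers the relative entropy by at least $\mathcal D$.

Every law has ${\rm KL}\le CN$. By Proposition 7(b), there is a constant $t_0$ such that ${\rm KL}(K^{t_0}(x,\cdot)\|\mu)\le\delta_0N/8$ for all $x$. At least half of the mass of $K^{t_0}(x,\cdot)$ then lies where its density is at most $e^{\delta_0N/2}$.

The condition $\nu\le e^{\delta_0N}\mu$ is preserved by mixtures and by $K$. It follows that
$$K^{jt_0}(x,\cdot)=(1-2^{-j})\nu+2^{-j}\nu'$$
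for probability measures $\nu,\nu'$ with $\nu\le e^{\delta_0N}\mu$. Proposition 7(a) gives ${\rm KL}(\nu K^j\|\mu)\le CNe^{-cj}+e^{-\delta_0N}$. Pinsker's inequality now proves (1) for $t\le N$. Submultiplicativity of twice the worst-case distance extends it to all $t$. ∎

## 4 Slow Mixing when $\beta_N\ge1$

Each side, observed alone, is a reversible chain with nonnegative spectrum. The two chains have the same second eigenvalue $\lambda$, and $\tau(K)\ge((1-\lambda)^{-1}-1)\log2$.

Suppose $(1-\lambda)^{-1}\le k$. Then every function $f$ of one side satisfies ${\rm Var}f\le k\,E\,{\rm Var}(f\mid\text{other side})$. Apply this to a linear function and then to its square. Conditional independence gives
$$E_\mu\langle u,x\rangle^2\le Ck|u|^2,\qquad E_\mu\langle u,x\rangle^4\le Ck^2|u|^4\qquad(u\in\mathbb R^N). \tag{5}$$

Let $k=N^\gamma$ with $0<\gamma<1/3$, and let $\mathcal A$ be the event (5). It suffices to show that $P(\mathcal A)\to0$. Write $U\prec U'$ if, for each $\epsilon>0$, the event $\mathcal A\cap\{U>N^\epsilon U'\}$ has probability smaller than every power of $1/N$.

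Let $\mu^i$ be the machine with unit $i$ removed, and let $E^i$ denote expectation under independent copies of $\mu^i$. Let $X$ and $X^i$ be the covariance matrices of $\mu$ and $\mu^i$, the latter padded with zeros. Both measures are centered.

Put $\xi=\langle J_i,x\rangle$, where $J_i$ is row $i$, and $Z_i=E^i\cosh\xi$. The marginal of $\mu$ has density $\cosh\xi/Z_i\ge1/Z_i$ with respect to $\mu^i$. All moments of $Z_i$ are bounded, so (5) holds for $\mu^i$ up to a factor $N^\epsilon$. That property does not involve $J_i$, and we condition on the other weights having it.

For two copies $x,x'$, put $R=\sum_l|\sum_{j\in I_l\setminus\{i\}}x_jx_j'|$ and $q=\sum_jS_{ij}x_jx'_j$. Then
$$|q|\le CR/N\le C,\qquad E^iR^2\prec kN,\qquad E^iR^4\prec k^2N^2 .$$
Let $z=e^{-(S\mathbf 1)_i/2}$. As functions of $J_i$, the variables $z\cosh\xi-1$ at $x$ and at $x'$ have covariance $\cosh q-1$. For $z\sinh\xi-\xi$, the covariance is $\sinh q-q$. By Gaussian hypercontractivity, the resulting $L^2$ bounds hold in $L^p$ once $q$ is replaced by $(p-1)q$. Therefore
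$$|zZ_i-1|\prec\sqrt{k/N},\qquad\|E^i[xx^\top(z\cosh\xi-1)]\|_F\prec k,\qquad|E^i[x(z\sinh\xi-\xi)]|\prec k/\sqrt N .$$

We also have $\|X^i\|\prec k$ and ${\rm Tr}X^i\le N$. Hence $\|X^i\|_F\prec\sqrt{kN}$ and $|X^iJ_i|\prec\sqrt k$. Since $(X_{ij})_{j\ne i}=E^i[x\sinh\xi]/Z_i$, it follows that
$$\|X-X^i\|_F\prec k,\qquad|(X_{ij})_{j\ne i}-X^iJ_i|\prec k/\sqrt N. \tag{6}$$

Choose $a\ge0$ with $Sa=\beta_N^2a$ and $\max_ja_j=1$. It is constant on layers, so $|a|^2\ge cN$. Put $\chi_i=\sum_ja_jX_{ij}^2$.

The Gaussian quadratic form $\sum_ja_j(X^iJ_i)_j^2$ has mean $\sum_{j,j'}S_{ij'}a_j(X^i_{jj'})^2$, and its fluctuation is $\prec k^{3/2}/\sqrt N$. Together with (6), this gives
$$\max_i|\chi_i-a_i-(S\chi)_i|\prec k^{3/2}/\sqrt N .$$
The right side is a negative power of $N$. Taking the inner product with $a$ yields
$$(1-\beta_N^2)\langle a,\chi\rangle=|a|^2-o(N)>0,$$
which is impossible. Hence $P(\mathcal A)\to0$, proving part 2 of Theorem 1. ∎

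## 5 Conclusion

For Gaussian layered machines with zero biases, logarithmic mixing ends exactly at $\|S\|=1$. Theorem 1 does not determine the order of the mixing time at or above this threshold. We expect it to be polynomial at $\beta=1$ and exponential for $\beta>1$. Cutoff for $\beta<1$ also remains open here, as does the threshold with nonzero biases.

## References

1. G. Hinton. A practical guide to training restricted Boltzmann machines. In *Neural Networks: Tricks of the Trade*, 2012.
2. Y. Kwon, Q. Qin, G. Wang, Y. Wei. A phase transition in sampling from Restricted Boltzmann Machines. arXiv:2410.08423.
3. D. Alberici, A. Barra, P. Contucci, E. Mingione. Annealing and replica-symmetry in deep Boltzmann machines. *J. Stat. Phys.*, 2020.
4. C. Tosh. Mixing rates for the alternating Gibbs sampler over restricted Boltzmann machines and friends. *ICML*, 2016.
5. W. Feng, H. Guo, M. Yang. Rapid mixing in positively weighted restricted Boltzmann machines. arXiv:2604.00963.
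6. R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
7. R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap. *Probab. Theory Related Fields*, 2022.
8. S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.
9. H. Guo, D. Spielman, X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639.
10. H. Guo, K. Kara, C. Zhang. Layerwise systematic scan: deep Boltzmann machines and beyond. *AISTATS*, 2018.
11. OpenAI. Cutoff throughout the high-temperature Sherrington–Kirkpatrick phase; Critical mixing in the Sherrington–Kirkpatrick model. Preprints, github.com/openai/math, 2026.
12. H. Du, B. Huang, S. Mohanty, A. Rajaraman. Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717.
13. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
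14. Y. Chen, R. Eldan. Localization schemes. *FOCS*, 2022.
15. A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*, 2022.
16. M. Celentano. Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. *Ann. Probab.*, 2024.
17. E. Davies, H. Lee, J. S. Sandhu, J. Shi. Potential Hessian ascent III: Sampling the Sherrington–Kirkpatrick model at $\beta<1/2$. Preprint, 2026.
18. A. Bray, M. Moore. Metastable states in spin glasses. *J. Phys. C*, 1980.
19. Z. Fan, S. Mei, A. Montanari. TAP free energy, spin glasses and variational inference. *Ann. Probab.*, 2021.
20. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

## Appendix A. Properties of the TAP Equation

Throughout, $g$ denotes a standard Gaussian vector or variable.

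### A.1 A stability criterion

Fix $m\in[-1,1]^N$ and $t'>0$, and put $s=t'+Sm^2$. The covariance of $Jm+\sqrt{t'}g$ is $\Gamma={\rm diag}(s)+\Lambda$. Let $Z$ have the law of $J$ conditioned on $Jm+\sqrt{t'}g=0$. Define
$$\sigma(w)=\big(Sw^2-(S(mw))^2/s\big)^{1/2}.$$
By Cauchy–Schwarz, its value $\sigma_l(w)$ on layer $l$ is a seminorm bounded by $C|w|/\sqrt N$.

**Lemma 8.** *Fix $v\in[0,1]^N$. Let $\mathcal Q$ be a quadratic form with $\kappa_0I\preceq\mathcal Q\preceq\kappa_0^{-1}I$ and ${\rm rank}(\mathcal Q-I)\le3L$. There are $\kappa,\delta,c>0$, depending only on $\kappa_0$ and the model, such that with probability at least $1-e^{-cN}$,*
$$\mathcal Q(\omega)+\langle v',\sigma(w)^2\rangle-w^\top Zw\ge\kappa,\qquad w=\sqrt{v'}\,\omega,$$
*for all unit vectors $\omega$ and all $v'\in[0,1]^N$ with $|\sqrt{v'}-\sqrt v|\le\delta\sqrt N$.*

*Proof.* Write $w_l$ for the restriction of $w$ to $I_l$. A *cell* is a set on which $|w_l|$ and $\langle m_l,w_l\rangle$ are prescribed for every $l$. On a cell, $a=S(mw)$ and $\sigma(w)$ are constant, and the process $w^\top Zw/2$ has covariance
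$$\tfrac12\langle ww',S(ww')\rangle-\langle aw,\Gamma^{-1}(aw')\rangle .$$

The matrix $\Gamma^{-1}-{\rm diag}(1/s)$ is supported on the span of the $m_l$. Up to a constant, the covariance is therefore
$$R^\top\Sigma R/(2N)-\sum_lR_la_l^2/s_l,\qquad R_l=\langle w_l,w'_l\rangle .$$
Substitute $R_l=|w_l|^2-|w_l-w_l'|^2/2$. Since $\Sigma$ has nonnegative entries, the variance of an increment is at most $\sum_l\sigma_l^2|w_l-w_l'|^2$. The Sudakov–Fernique inequality, which allows a common deterministic shift, thus compares $w^\top Zw$ with $2\langle g,\sigma(w)w\rangle$ on each cell.

Boundedly many cells approximate the unit ball to any fixed accuracy. By Anderson's inequality, $\|Z\|\le C_0$ with probability at least $1-e^{-N}$. Suprema over cells have Gaussian concentration at scale $N^{-1/2}$. It is therefore enough to bound below the expected infimum of
$$\mathcal Q(\omega)+\langle v',\sigma(w)^2\rangle-2\langle g,\sigma(w)w\rangle. \tag{7}$$

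Let $\gamma_l$ be $(\sqrt v g)_l$, projected orthogonally to the restrictions to $I_l$ of the range of $\mathcal Q-I$. The projection changes it by $O(1)$ in mean norm. In (7), replace $(\sqrt{v'}g)_l$ by $\gamma_l$ and $\sum_{I_l}v'_i$ by $|\gamma_l|^2$. The expected supremum of the error tends to zero as $N\to\infty$ and then $\delta\to0$.

Let $x_l$ be the component of $\omega$ along $\gamma_l$, taken to be zero if $\gamma_l=0$. The new expression is at least
$$\kappa_0\Big(1-\sum_lx_l^2\Big)+\sum_l\big(x_l-\sigma_l|\gamma_l|\big)^2 .$$
Here $x_l^2\le|\omega_l|^2$ and $\sigma_l^2|\gamma_l|^2\le\alpha_l\sum_k\Sigma_{lk}|\omega_k|^2+o(1)$. A zero in the limit would force $|\omega_l|^2\le\alpha_l\sum_k\Sigma_{lk}|\omega_k|^2$ for all $l$. This contradicts $\beta<1$, so compactness gives a positive lower bound. ∎

Let $Q^0=\theta^2{\rm diag}(b)-\theta J$ and $H^0=I+D^{1/2}Q^0D^{1/2}$. Apply Lemma 8 with $m=0$, $\mathcal Q=I$ and variance profile $\theta^2S$, for a finite grid of $\theta$. For each fixed $v$, it shows that the event
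$$\mathcal G_v=\{\|J\|\le C_0,\ H^0\succeq\kappa I\text{ for all }\theta\}$$
has probability at least $1-e^{-cN}$.

The case $v=\mathbf 1$, together with $\|\Lambda\|\le C|m|^2/N$, also gives $\delta_1>0$ such that, for typical $J$,
$$H_1(y)\succeq\tfrac\kappa2I\quad\text{whenever }|\tanh y|\le\delta_1\sqrt N. \tag{8}$$

### A.2 Resolvent estimates and the proof of Proposition 4

Let $G=D^{1/2}(H^0)^{-1}D^{1/2}$ and $R=I-Q^0G$, so that $G=DR$. For $U\in\{I,J\}$, define the vector
$$\Psi^U={\rm diag}(RUR^\top)-\theta^2S\,{\rm diag}(GUG).$$

**Lemma 9.** *Fix $v$ and $\theta$. On $\mathcal G_v$, with errors measured in any fixed $L^p$ and uniform in $v,\theta,i$,*
$$\Psi^I_i=1+O(N^{-1/2}),\qquad\Psi^J_i=2\theta b_i+O(N^{-1/2}),$$
$$\log\det H^0=\tfrac12\theta^2\langle v,Sv\rangle+O(\sqrt N).$$

*Proof.* Let $G^i$ be the analogue of $G$ for the minor of $H^0$ that omits $i$. It is independent of $J_i$. The Schur complement formula gives
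$$R^\top e_i=R_{ii}(e_i+\theta G^iJ_i),\qquad R_{ii}^{-1}=1+\theta^2v_i(b_i-J_i^\top G^iJ_i). \tag{9}$$
On $\mathcal G_v$, the numbers $R_{ii}$ are bounded, and $G-G^i$ has bounded rank and norm. Concentration of Gaussian quadratic forms gives
$$J_i^\top G^iJ_i=(S\,{\rm diag}\,G)_i+O(N^{-1/2}),$$
$$J_i^\top G^iUG^iJ_i=(S\,{\rm diag}(GUG))_i+O(N^{-1/2}).$$

Put $f=b-S\,{\rm diag}\,G$, which is constant on layers. Since $G_{ii}=v_iR_{ii}$, we obtain
$$f=\theta^2S\big(v^2\,{\rm diag}(R)\,f\big)+O(N^{-1/2})$$
entrywise. Suppose $\|f\|_\infty$ and all the error terms are below a small constant. Then $R_{ii}$ is close to one, and $\beta<1$ forces $f=O(N^{-1/2})$.

Now $f$ is Lipschitz in $\theta$ and vanishes at $\theta=0$. Induction along a fixed fine grid of $\theta$ shows that the smallness condition holds, except with superpolynomially small probability. Thus $R_{ii}=1+O(N^{-1/2})$ and $J_i^\top G^iJ_i=b_i+O(N^{-1/2})$.

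Substituting in (9) proves the first two claims. It also gives ${\rm Tr}(JG)=\theta\langle v,b\rangle+O(\sqrt N)$. The last claim follows by integrating
$$\partial_\theta\log\det H^0={\rm Tr}\big((2\theta\,{\rm diag}(b)-J)G\big)=\theta\langle v,Sv\rangle+O(\sqrt N).\qquad∎$$

*Proof of Proposition 4.* Let $\chi$ be smooth and compactly supported, with $\chi(x)=1/x$ on $[\min(\kappa,\varepsilon),C]$ for a large $C$. Define $\tilde\Psi^U$ by replacing $(H^0)^{-1}$ with $\chi(H^0)$, and $J$ with its Frobenius projection onto $\{\|J\|\le C_0\}$. Consider the processes
$$\langle u,\tilde\Psi^I-\mathbf 1\rangle\quad\text{and}\quad\langle u,\tilde\Psi^J-2\theta b\rangle,$$
indexed by $|u|\le1$, $v$ and $\theta$. Their means are $O(1)$ by Lemma 9.

Fourier inversion and Duhamel's formula give $\|d\chi[E]\|_F\le C\|E\|_F$, the same bound in operator norm, and $\|d^2\chi[E,E']\|_F\le C\|E\|\,\|E'\|_F$. Hence an increment of either process is a Lipschitz function of $J$ in Frobenius norm, with constant
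$$C\big(|u-u'|+\|\sqrt v-\sqrt{v'}\|_\infty+|\theta-\theta'|\big).$$
The entries of $J$ have variance $O(1/N)$, and the index set has covering numbers $(C/\epsilon)^{2N+1}$. By Dudley's inequality, both suprema are $O(1)$ for typical $J$. That is,
$$|\tilde\Psi^I-\mathbf 1|+|\tilde\Psi^J-2\theta b|\le C\quad\text{for all }v,\theta. \tag{10}$$

Suppose $H_\theta(y)\succeq\varepsilon I$. Since $H_\theta-H^0$ has rank at most $L$, the matrix $H^0$ has at most $L$ eigenvalues below $\varepsilon$. So $\chi(H^0)-H_\theta^{-1}$ has bounded rank and norm. Therefore (10) also holds for
$$\hat\Psi^U={\rm diag}(A^{-1}UA^{-\top})-\theta^2S\,{\rm diag}(\hat GU\hat G).$$
Differentiating $\hat G=(D^{-1}+Q)^{-1}$ gives
$$d\,{\rm Tr}(U\hat G)=\langle\hat\Psi^U,dv\rangle+2\theta^2\,{\rm Tr}(\hat GU\hat G\,d\Lambda).$$
The last term is at most $C|dy|$, since $d\Lambda$ has bounded rank. Finally, $\mathbf 1$ and $2\theta b$ are the $v$-gradients of $\sum_i v_i$ and $\theta\langle v,Sv\rangle$. ∎

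**Lemma 10.** *Let $\theta=1$ and fix $a\in(0,1)$. For typical $J$ and all $y$,*
$$\tfrac12\log\det(A^\top A+a^2I)\le\tfrac12\langle v,Sv\rangle+CaN,$$
*where $C$ does not depend on $a$.*

*Proof.* The left side is $\sqrt N/a$-Lipschitz in $A$ for the Frobenius norm, so we may replace $A$ by $I+Q^0D$. On $\mathcal G_v$, this matrix has bounded inverse and determinant $\det H^0$. By Lemma 9, the median of the left side satisfies the bound for each fixed $v$. A deviation of $aN$ has probability at most $2e^{-ca^4N^2}$. Take a union bound over an $a^2$-net of $[0,1]^N$ in the supremum norm. ∎

### A.3 A transport inequality

Let $P=(P_1,\dots,P_L)$ be laws of a real variable $y$, one for each layer, with finite second moments. For functions of $y$ and the layer, we use the limiting notation
$$\langle f,f'\rangle=\sum_l\alpha_lE_l[ff'],\qquad(Sf)_l=\sum_k\Sigma_{lk}\alpha_kE_kf. \tag{11}$$
Let $0\le t<t'\le T+1$. With $m=\tanh y$ and $v=1-m^2$, define
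$$r=t+Sm,\quad s=t'+Sm^2,\quad\zeta=(y-r)/s,\quad d=m\zeta-v, \tag{12}$$
and let $\Gamma f=sf+mS(mf)$. Put
$$\Delta=\langle mSd,\Gamma^{-1}(mSd)\rangle,\qquad\mathcal K=\sum_l\alpha_l{\rm KL}\big(P_l\,\|\,\mathcal N(r_l,s_l)\big).$$
The exponential cost of a TAP solution with empirical laws $P$ will be
$$\mathcal I(P)=\mathcal K+\tfrac12\Delta-\tfrac12\langle d,Sd\rangle .$$

**Lemma 11.** *There is $c>0$, independent of $t$ and $t'$, such that $\mathcal I\ge c\min\{1,\mathcal K+\Delta\}$.*

*Proof.* We may assume $\mathcal K<\infty$. By convolving with a small Gaussian and passing to the limit, we may also assume that the densities are smooth and positive. Let
$$u_l=(E_lm^2/s_l)^{1/2},\quad e_l=\sqrt{\alpha_l}\,E_ld/u_l,\quad\mathsf S_{lk}=\sqrt{\alpha_l\alpha_k}\,\Sigma_{lk},\quad\Omega_{lk}=u_l\mathsf S_{lk}u_k .$$
Then $\|\mathsf S\|=\beta^2$. Also $\|\Omega\|<1$, because the positive vector $p_l=\sqrt{\alpha_l}\,u_ls_l$ satisfies $(\Omega p)_l=(1-t'/s_l)p_l$. Writing $\Gamma$ in the basis given by the restrictions of $m$ to the layers, we find
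$$\langle d,Sd\rangle=e^\top\Omega e,\qquad\Delta=(\Omega e)^\top(I+\Omega)^{-1}\Omega e .$$

On layer $l$, represent $z=(y-r_l)/\sqrt{s_l}$ as an increasing function of $g$, with derivative $1+k$. Gaussian integration by parts gives
$${\rm KL}\big(P_l\,\|\,\mathcal N(r_l,s_l)\big)=\tfrac12W_l^2+\mathcal E_l,\qquad W_l^2=E(z-g)^2,\quad\mathcal E_l=E[k-\log(1+k)].$$
With $\varphi=m/\sqrt{s_l}$, it also gives
$$E[v(1+k)]=E[g\varphi]\le u_l,\qquad E_ld=E[(z-g)\varphi]+E[vk].$$
Split $e=e'+e''$ according to the last two terms. Then $e_l'^2\le\alpha_lW_l^2$.

The function $k-\log(1+k)$ is at least $k^2/2$ for $k\le0$, and at least $k^2/(2(1+k))$ for $k\ge0$. Therefore
$$(E[vk])_-^2\le2\mathcal E_l,\qquad(E[vk])_+^2\le E[v^2(1+k)]\,E\frac{k_+^2}{1+k}\le2u_l\mathcal E_l. \tag{13}$$

We bound $e''^\top\Omega e''$ by separating the signs of the coordinates. Pairs of opposite signs contribute at most zero. For the negative coordinates, use the first bound in (13) and $\|\mathsf S\|=\beta^2$. For the positive coordinates, use the second bound and the matrix with entries
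$$\sqrt{u_l}\,\mathsf S_{lk}\sqrt{u_k}=\sqrt{\Omega_{lk}\mathsf S_{lk}} .$$
By Cauchy–Schwarz, its norm is at most $\sqrt{\|\Omega\|\|\mathsf S\|}\le\beta$. Altogether, $e''^\top\Omega e''\le2\beta\sum_l\alpha_l\mathcal E_l$.

With $f=\Omega e''-e'$, direct expansion gives
$$e^\top\Omega e-\Delta=e''^\top\Omega e''+|e'|^2-f^\top(I+\Omega)^{-1}f .$$
Consequently,
$$2\mathcal I\ge\Big(\sum_l\alpha_lW_l^2-|e'|^2\Big)+2(1-\beta)\sum_l\alpha_l\mathcal E_l+\tfrac12|f|^2, \tag{14}$$
and all three terms are nonnegative.

Suppose $\mathcal I$ is below a small constant. Then each $\mathcal E_l$ is small, so $z(1)-z(-1)\ge1$. Hence $|y|\ge\sqrt{s_l}/2$ with probability at least $P(g>1)$. Since $s_l$ is bounded above, $u_l\ge c$. Now (13) gives $|e''|^2\le C\mathcal I$. Then (14) bounds $|e'|^2$, each $W_l^2$, and hence $\Delta$, by $C\mathcal I$. ∎

### A.4 Gaussian fixed points

With $w=\sqrt v\,\omega$, define the quadratic form
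$$\mathcal Q(\omega)=\langle\omega,\omega\rangle+\langle v/s,(S(mw))^2\rangle-\langle w,Sw\rangle-2\langle(\zeta+m)w,S(mw)\rangle. \tag{15}$$

**Lemma 12.** *Take $t'=t$ in (12), and suppose $P_l=\mathcal N(r_l,s_l)$ for every $l$. Then $r=s$. If $t=0$, then $r=s=0$. If $t>0$, then $\mathcal Q$ is positive definite.*

*Proof.* The mean $E_lm$ has the sign of $r_l$ and modulus at most $|r_l|$. Hence $r_-\le Sr_-$, and (2) gives $r\ge0$. If $t=0$, the same argument gives $r=0$.

For $y\sim\mathcal N(s_l,s_l)$, every bounded odd function $f$ satisfies $Ef=E[fm]$. In particular, $E[m-m^2]$ vanishes when the mean equals the variance. Its derivative in the mean is $E[v(1-2m)]$. For a nonnegative mean we have $E[vm]\ge0$, so this derivative lies in $[-1,1]$. Thus $|r-s|\le S|r-s|$, and $r=s$.

Let $t>0$. Replace $S$ by $\vartheta S$ in (15), keeping $P$ and $s$ fixed. The form is a finite-rank perturbation of the identity, and equals the identity at $\vartheta=0$. It suffices to show that its kernel is trivial for $\vartheta\in[0,1]$.

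A kernel element has the form $\omega=\sqrt v\,p$ with $p=p_0+p_1\zeta+p_2m$, where
$$p_0=\vartheta S(vp),\qquad p_1=\vartheta S(vmp),\qquad p_2=\vartheta S\big(v\zeta p+2vmp-vp_1/s\big).$$
On a layer, put $V=Ev$ and $U=E[vm]=E[vm^2]$. Integration by parts gives
$$E[v\zeta]=-2U,\qquad E[vm\zeta]=V-3U,\qquad E[v\zeta^2]=V/s-2(V-3U).$$
Substitution yields
$$p_2=\vartheta S\big((V-U)p_2\big),\qquad p_0-p_1=\vartheta S\big((V-U)(p_0-p_1)\big).$$
Since $0\le U\le V\le1$, (2) gives $p_2=0$ and $p_0=p_1$. Then $p_0=\vartheta S((V-2U)p_0)$, so $p_0=0$ as well. ∎

### A.5 Proof of Proposition 3

*Step 1: the second phase.* With probability at least $1-e^{-cN}$, we have $|Y_t-Tx|\le C\sqrt{TN}$ throughout $[T,T+1]$, with $C$ independent of $T$. If $|F_\theta(y)-Y_t|\le\sqrt N$, then $|y-Tx|\le C\sqrt{TN}$, and hence $\sum_iv_i\le CN/T$.

By a union bound, for typical $J$ every principal submatrix of size $\epsilon N$ has norm at most $C\sqrt{\epsilon\log(e/\epsilon)}$. Separating the coordinates with $v_i>T^{-1/2}$ shows that $\|D^{1/2}JD^{1/2}\|$ is small when $T$ is large. The other terms of $H_\theta-I$ have norm at most $C\sum_iv_i/N$. Fix $T$ so large that $H_\theta(y)\succeq I/2$ for all such $y$.

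*Step 2: planting.* Let $\mathcal Z$ be the normalizing constant of $\mu$. For uniform signs $x$,
$$E\mathcal Z^2/(E\mathcal Z)^2=E\,e^{\langle x,Sx\rangle/2}\le(1-\beta_N^2)^{-L/2}.$$
The Paley–Zygmund inequality and Gaussian concentration of $\log\mathcal Z$ give $\mathcal Z\ge e^{-N^{2/3}}E\mathcal Z$ for typical $J$.

Let $\mathcal F$ be the event that $\|J\|\le C_0$ and that (8) and Lemma 10 hold, with $a$ chosen below. Tilt the law of $J$ by $\mathcal Z/E\mathcal Z$. By Markov's inequality, it suffices to show that failure, intersected with $\mathcal F$, has exponentially small probability under the tilted joint law.

Under that law, $x$ is uniform and $J_{ij}$ has mean $S_{ij}x_ix_j$. Both $\mathcal F$ and goodness are invariant under sign changes of coordinates. So we may take
$$x=\mathbf 1,\qquad J=S+J^0,\qquad Y_t=t\mathbf 1+B_t,$$
where $J^0$ has the original law.

It also suffices to treat one fixed $t\in[0,T]$, with constants depending on $t$. Indeed, goodness at time $t$ persists on a neighborhood of $t$, with $\varepsilon$ halved, except with exponentially small probability. Finitely many such neighborhoods cover $[0,T]$.

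*Step 3: a first moment.* Take small constants $\kappa_1\gg\delta\ge\eta>0$, and put $t'=t+\eta^2$. Call $y$ *bad* if some $y'$ with $|y'-y|\le\delta\sqrt N$ has $\lambda_{\min}(H_1(y'))<\kappa_1$. Let $p_\eta$ be the density of $\mathcal N(0,\eta^2I)$. For a large constant $C_1$, define
$$\mathcal X=1_{\mathcal F}\int_{|y|\le C_1\sqrt N}1\{y\text{ bad}\}\,e^{\langle v,Sv\rangle/2}\,p_\eta(F_1(y)-Y_t)\,dy .$$
We claim that $E\mathcal X\le e^{-c_2N}$ for large $N$, with $c_2>0$ independent of $\eta$ and $a$.

Use (12) for vectors, and let $\xi=y-r+bm=\Gamma\zeta-mSd$. Expanding $\xi^\top\Gamma^{-1}\xi$ gives
$$\xi^\top\Gamma^{-1}\xi=\langle s,\zeta^2\rangle+\langle v,Sv\rangle-\langle d,Sd\rangle+N\Delta,$$
where now $N\Delta=\langle mSd,\Gamma^{-1}(mSd)\rangle$. Also $\det\Gamma=e^{O_\eta(1)}\prod_is_i$. The expected integrand is therefore
$$e^{O_\eta(1)}\,e^{(\langle d,Sd\rangle-N\Delta)/2}\prod_i\frac{e^{-(y_i-r_i)^2/(2s_i)}}{\sqrt{2\pi s_i}}\;\cdot\;P\big(\mathcal F,\ y\text{ bad}\bigm|J^0m+\sqrt{t'}g=\xi\big). \tag{16}$$

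The empirical laws of $y$ on the layers lie in a weakly compact set, on which $r$, $s$, $E_ld$ and $\Delta$ are continuous. Take as reference measure a product Gaussian whose variance exceeds every possible $s_l$. Relative to it, the exponent in (16), without the last factor, is upper semicontinuous and bounded. By Sanov's theorem and Varadhan's upper bound, its integral over a closed set of empirical laws is at most $\exp(-N\inf\mathcal I+o(N))$.

Let $\mathcal U$ be the open set where $\Delta<\delta$ and each $P_l$ is within bounded-Lipschitz distance $\delta$ of $\mathcal N(r_l,s_l)$. By Lemma 11 and Pinsker's inequality, the complement of $\mathcal U$ contributes at most $e^{-c\delta^2N}$. Since $\mathcal I\ge0$, it remains to show that the last factor of (16) is exponentially small on $\mathcal U$.

As $\delta\to0$, laws in $\mathcal U$ approach the fixed points of Lemma 12. If $t=0$, then $|m|/\sqrt N$ is small, and the last factor vanishes by (8).

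Let $t>0$. The spectrum of (15) depends continuously on $r$, $s$ and averages of finitely many bounded continuous functions. By Lemma 12 and compactness, its version on $\mathbb R^N$ satisfies the hypotheses of Lemma 8, with $\kappa_0$ independent of small $\delta$.

Write $\mathsf E(f)_{ij}=S_{ij}(f_im_j+m_if_j)$. Under the conditioning in (16),
$$J=Z+S+\mathsf E(\zeta)-\mathsf E\big(\Gamma^{-1}(mSd)\big).$$
Since $\|\mathsf E(f)\|_F^2\le Cf^\top\Gamma f/N$, the last term has norm $O(\sqrt\delta)$.

Let $|y'-y|\le\delta\sqrt N$, $v'={\rm sech}^2y'$, $|\omega|=1$ and $w=\sqrt{v'}\omega$. The functions ${\rm sech}\,y$, ${\rm sech}\,y\tanh y$ and $y\,{\rm sech}\,y$ are Lipschitz, so
$$\omega^\top H_1(y')\omega=\mathcal Q(\omega)+\langle v',\sigma(w)^2\rangle-w^\top Zw+O(\sqrt\delta).$$
For small $\kappa_1$ and $\delta$, Lemma 8 bounds the last factor of (16) by $e^{-cN}$. This proves the claim.

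*Step 4: one unstable point makes $\mathcal X$ large.* Take $\eta=a^3$ with $a$ small. Work on $\mathcal F\cap\{|Y_t|\le C\sqrt N\}$. The second condition fails with exponentially small probability. Suppose that
$$|F_1(y_0)-Y_t|<\eta^2\sqrt N,\qquad\lambda_{\min}(H_1(y_0))<\kappa_1 .$$
Let $A=\nabla F_1(y_0)$, $U=(A^\top A+a^2I)^{-1/2}$ and $h=\eta Ug$. With probability at least $1/2$, we have $|g|^2=N+o(N)$ and $|h^2|\le4\sqrt N\eta^2/a^2$. The corresponding points $y=y_0+h$ therefore fill a set of volume at least
$$(2\pi e\eta^2)^{N/2}\,e^{-o(N)}\det U .$$

These points lie within $2a^2\sqrt N$ of $y_0$, so they are bad and belong to the domain of integration. Since $\|AU\|\le1$, Taylor's theorem gives
$$|F_1(y)-Y_t|\le\eta|g|+C|h^2|+\eta^2\sqrt N\le(1+Ca)\eta\sqrt N .$$
On this set, $\langle v,Sv\rangle$ differs from its value at $y_0$ by at most $CaN$. Lemma 10 now yields $\mathcal X\ge e^{-CaN}$.

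Choose $a$ with $Ca<c_2/2$. By Markov's inequality, such a point $y_0$ exists with exponentially small probability. So we may take $\varepsilon=\min(\kappa_1,\eta^2)$ at time $t$. ∎

## Appendix B. Technical Proofs

### B.1 Proof of Proposition 5

For diagonal matrices $D_j$, write $S[D_j]$ for the diagonal matrix obtained by applying $S$ to the diagonal of $D_j$. Define the *Wick words* by $\mathcal W()=I$, $\mathcal W(D_1)=JD_1$ and
$$\mathcal W(D_1,\dots,D_k)=JD_1\mathcal W(D_2,\dots,D_k)-S[D_1]D_2\mathcal W(D_3,\dots,D_k).$$

**Lemma 13.** *For each $k\ge1$ and typical $J$, we have $\sum_{i,j}\mathcal W(D_1,\dots,D_k)_{ij}^4\le C_k$ for all diagonal matrices of norm at most one.*

*Proof.* First fix the diagonals. By the Gaussian Poincaré inequality, each entry fluctuates by $O(N^{-1/2})$ in $L^4$. Off-diagonal means vanish by sign symmetry.

By Wick's formula, a diagonal mean is, up to $O(1/N)$, a sum over noncrossing pairings of the $k$ letters $J$. The recursion subtracts contractions of adjacent letters by inclusion–exclusion. A pairing with $p$ adjacent pairs thus receives the coefficient $\sum_j(-1)^j\binom pj$. This is zero, because every noncrossing pairing has $p\ge1$. So the entrywise $\ell^4$ norm has bounded mean.

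This norm is a $C_k$-Lipschitz function of $J$ on $\{\|J\|\le C_0\}$. Gaussian concentration permits a union bound over the $2^{kN}$ choices of sign diagonals. Convexity in each $D_j$ gives the general case. ∎

Include Lemma 13 for all $k\le k_N$ in the definition of $\mathcal J_N$, where $k_N\to\infty$ slowly. Absorb $\theta$ into $J$ and $\theta^2$ into $S$.

Suppose Proposition 5 fails, and put $u=(\bar x(\nu)-M)/2\in[-1,1]^N$. Along a subsequence, with $\nu$-probability bounded below,
$$\langle u,x-M\rangle\ge cN. \tag{17}$$

*Step 1: cavity fields.* Define *sources* $\phi^j$ and *fields* $z^j=z[\phi^j]$ recursively by
$$\phi^j_i=f_j(x_i,Y_i,u_i,z^1_i,\dots,z_i^{j-1}),\qquad z^j=J\phi^j-\sum_{r<j}S(\partial_rf_j)\,\phi^r .$$
Here $\partial_r$ is the derivative in $z^r$. Each $f_j$ may depend on the layer, and is bounded with bounded derivatives of all orders. Every field is a Lipschitz function of $x$ with norm $O(\sqrt N)$.

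We use one countable list of sources. For each finite set of fields, it contains a $C^1$-dense family of compactly supported functions. It also contains
$$m_0=x,\qquad m_k=\tanh y_k,\qquad\text{where } y_k=Y+z[m_{k-1}].$$
With $b_k=S(1-m_k^2)$, this means $y_1=Y+Jx$ and $y_{k+1}=Y+Jm_k-b_km_{k-1}$.

Let $\nabla z$ be the matrix whose $i$th column is $(z|_{x_i=1}-z|_{x_i=-1})/2$. We claim that, uniformly in $x$ and up to errors of Frobenius norm $o(\sqrt N)$,
$$\nabla\phi^j=\sum D_1\mathcal W(D_2,\dots,D_k),\qquad\nabla z^j=\sum\mathcal W(D_1,\dots,D_k). \tag{18}$$
Both sums run over the same finite collection of nonempty tuples of bounded diagonal matrices.

Assume this for $r<j$. Taylor's theorem gives
$$\nabla\phi^j=D_0+\sum_r{\rm diag}(\partial_rf_j)\nabla z^r+\text{error},$$
where the diagonal matrix $D_0$ records the explicit dependence on $x_i$. Off the diagonal, the error is entrywise at most $C\sum_r\min(|\nabla z^r|,|\nabla z^r|^2)$. On the diagonal it is at most $C\sum_r|\nabla z^r|$. Both have Frobenius norm $o(\sqrt N)$ by Lemma 13.

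The same expansion applies to $\partial_rf_j$. Since $\|S\|_F=O(1)$, the variation of the coefficients $S(\partial_rf_j)$ also contributes $o(\sqrt N)$. The recursion for $\mathcal W$ now gives (18). In particular, $\sum_i|(\nabla z^j)_{ii}|=o(N)$.

*Step 2: a limit law.* Let $h$ be a bounded Lipschitz function of $Y_i$, $u_i$ and finitely many fields at $i$. Consider
$$\frac1N\sum_{i\in I_l}(x_i-m_{1,i})\,h(Y_i,u_i,z_i). \tag{19}$$
Suppose first that the side containing $I_l$ is drawn from its conditional product law under $\mu_{\theta,Y}$. Then the mean of (19) is $o(1)$, by the bound on the diagonal of $\nabla z^j$. Changing $\epsilon N$ spins changes (19) by $O(\sqrt\epsilon)$. So (19) tends to zero in probability, by concentration in Hamming distance.

Since $\mathcal D=o(N)$, Marton's transport inequality couples $\nu$ to this resampled law with $o(N)$ expected disagreements. Hence (19) also tends to zero in $\nu$-probability.

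Choose a deterministic sequence $x$ satisfying (17), along which (19) vanishes for a countable determining family of $h$. Pass to a subsequence on which the empirical laws of $(x_i,Y_i,u_i,z^1_i,z_i^2,\dots)$ converge on every layer. In the limit, with the notation (11),
$$E[x\mid Y,u,z]=\tanh y_1. \tag{20}$$
Moreover, the operation $J\phi^j:=z^j+\sum_rS(\partial_rf_j)\phi^r$ is symmetric on sources.

*Step 3: an induction in the limit.* We show that, for every $k\ge1$ and every source $\psi$,
$$E[x\mid Y,u,y_k,y_{k+1}]=m_k,\qquad\langle z[\psi],x-m_k\rangle=\langle\psi,b_k(x-m_{k-1})\rangle. \tag{21}$$
For $k=1$, both statements follow from (20). Assume them for $k$, and put
$$\xi=y_1-y_{k+1}-b_kx,\qquad a_r=S\big(\phi^r(x-m_k)\big).$$
We have $J(x-m_k)=y_1-y_{k+1}-b_km_{k-1}$. Symmetry and the second identity in (21) give
$$\langle\xi,\psi\rangle=\sum_r\langle a_r,\partial_r\psi\rangle. \tag{22}$$

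By the first identity in (21), $a_r=b_k$ for the source $x$, and $a_r=0$ for the sources $m_k$ and $m_{k+1}$. Also $b_k>0$, since $\Sigma$ has no zero row. Define
$$\tilde z^r=z^r-(a_r/b_k)(y_1-y_{k+1}).$$
The derivative $\sum_ra_r\partial_r$ sends $\xi$ to $b_k$ and annihilates every $\tilde z^r$. So (22) is Stein's characterization of the Gaussian law. It shows that, on each layer, $\xi\sim\mathcal N(0,b_k)$ independently of $(x,Y,u,\tilde z)$.

Given $(Y,u,\tilde z)$, observing $y_1-y_{k+1}=b_kx+\xi$ therefore multiplies the odds of $x=1$ by $e^{2(y_1-y_{k+1})}$. By (20), the resulting odds are $e^{2y_1}$. Hence
$$E[x\mid Y,u,\tilde z]=m_{k+1}.$$
Both $y_{k+1}$ and $y_{k+2}$ are functions of $(Y,\tilde z)$, so the first identity holds for $k+1$. We also obtain $E_l[z^r(x-m_{k+1})]=a_rE_l[1-m_{k+1}^2]$. Summing over layers and using the symmetry of $S$ gives the second identity.

*Step 4: conclusion.* By (21), $\langle u,x-m_k\rangle=0$ and $\langle m_k,m_{k+1}\rangle=\langle m_{k+1},m_{k+1}\rangle$. The squared norms of $m_k-m_{k+1}$ in the limit space therefore telescope, and so tend to zero.

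At finite $N$,
$$F_\theta(y_{k+1})-Y=J(m_k-m_{k+1})+b_{k+1}m_{k+1}-b_km_{k-1},$$
which has norm at most $C(|m_{k+1}-m_k|+|m_k-m_{k-1}|)$. Lemma 2 now gives
$$\lim_{k\to\infty}\limsup_{N\to\infty}|m_k-M|/\sqrt N=0 .$$
Thus $\langle u,x-M\rangle=o(N)$, contradicting (17). ∎

### B.2 The logarithmic lower bound

Let $\mathcal L(f)=\max_x\sum_j(f(x^j)-f(x))^2$, where $x^j$ is $x$ with spin $j$ flipped. Let $f$ be a function of one side, and let $\bar f$ be its conditional expectation given the other side.

Flipping a conditioning spin $j$ multiplies the conditional law by $\prod_i(1+a_{ij}\chi_i)$. Here the $\chi_i$ are the standardized spins, and
$$a_{ij}=-2x_jJ_{ij}\,{\rm sech}((Jx)_i)+O(J_{ij}^2).$$
Thus $\|a\|\le C$. The covariance matrix of these likelihood ratios is dominated by $\sum_{k\ge1}(a^\top a)^{\circ k}/k!$, where $\circ$ denotes entrywise powers. This matrix has bounded norm.

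By Bessel's inequality and the Efron–Stein inequality, $\mathcal L(\bar f)\le C\mathcal L(f)$. Summing conditional variances shows that, from any fixed start, the variance of $f$ after $t$ steps is at most $C^t\mathcal L(f)$.

Next, the average of $E_\mu(Jx)_i^2$ over the second side is bounded below. Indeed, condition on that side. Typically every row of $J$ has norm at least $c$. Since $|Jx|^2\le CN$, a positive fraction of the spins on the first side have conditional variance at least $c$.

By (1) and (5), the fourth moments of $(Jx)_i$ are bounded. Hence the average over the second side of $E_\mu[x_i\,Kx_i]=E_\mu\tanh^2((Jx)_i)$ is at least $c$.

The chain on this side has nonnegative spectrum, so Jensen's inequality shows that the average of $E_\mu[x_i\,K^tx_i]$ is at least $c^t$. Thus, for some start $x$, the overlap with $x$ on the second side has mean at least $c^{t+1}N$ after $t$ steps, and variance at most $C^{t+1}N$. Under $\mu$ it has mean zero and variance at most $CN$. Chebyshev's inequality gives $\tau(K)\ge c\log N$. ∎
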